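# ESCAPE PROBABILITIES AND THE ELIMINATION OF RANDOMIZATION IN CONSTRAINED MARKOV CONTROL PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much randomization is needed in discounted, or more generally absorbing, Markov control processes on Borel spaces with nonnegative costs and $n$ constraints. Atoms are allowed, and no continuity or compactness is assumed. For any family of initial distributions that is closed under the dynamics, we give a necessary and sufficient condition for Markov policies mixing at most $m$ actions to do as well as arbitrary policies in every such problem. The condition involves only hitting and escape probabilities of single states. For $m=1$ it says exactly when randomization can be eliminated. We also obtain an exact criterion for lotteries with prescribed weights. For finite unichain models with discount factor $\alpha$, we show that an optimal deterministic Markov policy exists whenever the normalized constraint levels are feasible and lie outside an $O(1-\alpha)$ neighborhood of finitely many hyperplanes. One linear program and a greedy recursion produce it.

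**Key words.** constrained Markov control processes, randomized strategies, elimination of randomization, occupation measures, escape probabilities

**AMS subject classifications.** 90C40, 93E20, 60J05

## 1. Introduction

A control problem with constraints often has no optimal deterministic stationary policy, and the usual remedy is to randomize. González-Hernández and Hernández-Lerma [15] asked how little randomization will do. For nonatomic discounted problems with $n$ constraints, their answer is a lottery over $n+1$ deterministic strategies, drawn anew at each stage. They left two questions open: to find general conditions under which no lottery is needed [15, Remark 6.3(a)], and to compute optimal solutions [15, section 7].

The first question has since been answered for nonatomic models [7, 11, 12]. This leaves out all finite and countable models, as well as any queue or inventory that empties with positive probability. In such models deterministic *stationary* policies are in general not enough. Deterministic policies that depend on time may be, and this paper determines when.

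**The one-state model.** Take a single state, actions $a_0,\dots,a_n$, and a discount factor $\alpha$. Let the $i$th cost be the indicator of $a_i$. Under the uniform lottery every discounted cost equals $1/((n+1)(1-\alpha))$. A deterministic policy pays 1 for its first action, so it can match the lottery only if
$$(n+1)(1-\alpha)\le 1. \tag{1.1}$$
This condition is also sufficient, by an argument from repeated games due to Sorin [23] and Fudenberg and Maskin [14]. One regards the discounted number of uses of each action as a budget, and always plays the action with the largest remaining budget.

In a general model, let $\tau_z$ be the time of first return to the state $z$. We show that the role of $1-\alpha$ is taken by the *escape probability*
$$e(z,a)=1-\inf_\pi E^\pi\big[\alpha^{\tau_z}\mid x_0=z,\ a_0=a\big].$$
Consider Markov policies that mix at most $m$ actions at each state and time. The least $m$ for which they suffice, in all problems with $n$ constraints and from all initial distributions, is
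$$\Big\lceil\ \sup_z\ \sup_{|S|\le n+1}\ \sum_{a\in S}e(z,a)\Big\rceil, \tag{1.2}$$
where $S$ ranges over sets of actions feasible at $z$. Thus each of the $n+1$ actions in the classical count is weighted by its escape probability.

**Contributions of this paper.** Sections 2 and 3 contain the general criterion. Our main result, Theorem 2.4, applies to absorbing Borel models with nonnegative costs and to any family of initial distributions closed under the dynamics. It covers mixtures of $m$ actions, and also the state-independent lotteries of [15] with prescribed weights. Theorem 2.5 is its counterpart for history-dependent policies, when randomization must be removable from every stage onward.

Sections 4, 5, and 6 concern discounted models. Section 4 derives (1.2), and a sharp threshold independent of the number of states when the transition probabilities into each atom are uniformly comparable. It also shows that for $\alpha<1/2$ and a single initial distribution, deterministic Markov policies suffice exactly when no state offering a choice can be reached as an atom. Section 5 gives an algorithm. Section 6 shows that in a finite unichain model randomization is needed only if it takes place at a state whose expected discounted number of visits is bounded by a constant independent of $\alpha$.

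**Related literature.** Upper bounds on randomization come in several forms: $n$ additional actions in countable models [13], chattering stationary policies in Borel models [7, 10], and initial mixtures of $n+1$ deterministic policies [20]. For nonatomic models, Feinberg and Piunovskiy extended the theorem of Dvoretzky, Wald, and Wolfowitz [8] to deterministic Markov policies [11] and then to deterministic stationary policies [12]. Dufour and Prieto-Rumeau [7] treat nonatomic absorbing models. In the nonatomic case our condition holds automatically, and those papers give stronger conclusions. What is new here is the exact treatment of atoms.

When there are atoms, deterministic time sharing is known to work for long-run average costs under recurrence assumptions [2, 21]. There a single decision has no weight. For discounted costs, optimization within the nonrandomized policies is studied in [6], and approximation algorithms for finite horizons appear in [19]. Optimizing over deterministic stationary policies is NP-hard [9]. Whether a given cost vector is attained without randomization is a question that contains the target discounted-sum problem [5].

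Besides the budget argument above, we use two classical ideas. Reducing the problem to its first stage is a form of self-generation [1], and Lemma 3.3(b) is modeled on Kakeya's condition for subsums of a series [17].

Section 7 records what remains open.

## 2. Sufficient classes of randomized strategies

Let $X$ and $A$ be Borel spaces, and let $\mathbb K\subset X\times A$ be a Borel set of feasible pairs, with sections $A(x)$. Let $\mathbb F$ be the set of Borel functions $f:X\to A$ with $f(x)\in A(x)$, which we assume is nonempty. Let $\Phi\supset\mathbb F$ be the set of *randomized strategies*, that is, stochastic kernels $\varphi$ with $\varphi(A(x)|x)=1$.

The transition law $q(dy|x,a)$ is a substochastic kernel, and the process stops with probability $1-q(X|x,a)$. Events such as $\{x_t=z\}$ include the requirement that it has not stopped. The model is *discounted* if $q=\alpha Q$, with $Q$ stochastic and $0<\alpha<1$.

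An initial distribution $\gamma$ may be any finite measure on $X$. We write $\gamma\cdot\varphi$ for the measure $\gamma(dx)\varphi(da|x)$. If $\mu$ is a finite measure on $\mathbb K$, then $\hat\mu$ is its marginal on $X$, and $\mu=\hat\mu\cdot\varphi$ for some $\varphi\in\Phi$. We put
$$\mu q:=\int q(\cdot|x,a)\,d\mu,\qquad qv(x,a):=\int v(y)\,q(dy|x,a).$$
Masses of singletons are written $\gamma(z)$ and $\mu(z,a)$.

Policies are Borel, and may be randomized and history dependent. A *Markov policy* is a sequence $(\psi_t)$ in $\Phi$. It is *deterministic* if every $\psi_t$ is in $\mathbb F$. A stationary policy is identified with its strategy. With $P^\pi_\gamma:=\int P_x^\pi\,\gamma(dx)$, the occupation measure of a policy $\pi$ is
$$\mu^\pi_\gamma:=\sum_{t\ge0}P^\pi_\gamma\big((x_t,a_t)\in\cdot\,\big).$$
For Borel costs $c_0,\dots,c_n:\mathbb K\to[0,\infty)$, let $V_i(\pi,\gamma):=\int c_i\,d\mu^\pi_\gamma$. The constrained problem is
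$$\mathrm{CP}:\qquad\text{minimize }V_0(\pi,\gamma)\quad\text{subject to}\quad V_i(\pi,\gamma)\le b_i,\quad i=1,\dots,n.$$

**Definition 2.1.** A family $\Gamma$ of initial distributions is *admissible* if, for every $\gamma\in\Gamma$,

(a) $(\gamma\cdot\varphi)q\in\Gamma$ for all $\varphi\in\Phi$, and

(b) $\mu^\pi_\gamma(\mathbb K)<\infty$ for all policies $\pi$.

Condition (b) says that the model is absorbing, and it always holds in a discounted model. If a single $\gamma$ satisfies (b), then its *orbit* is admissible. The orbit consists of the distributions of $x_t$, for all $t$ and all policies started from $\gamma$.

We consider two ways of limiting randomization. The set $\Phi_m$ consists of the strategies that, at each state, are concentrated on at most $m$ actions. For fixed weights $w_1\ge\dots\ge w_m>0$ with sum 1, the set $\mathcal R(w)$ consists of the strategies
$$\varphi(\cdot|x)=\sum_{j=1}^m w_j\,\delta_{f_j(x)},\qquad f_1,\dots,f_m\in\mathbb F.$$
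Both sets equal $\mathbb F$ when $m=1$.

**Definition 2.2.** A policy $\sigma$ *dominates* $\pi$ at $\gamma$ if $V_i(\sigma,\gamma)\le V_i(\pi,\gamma)$ for $i=0,\dots,n$. A set $\Psi\subset\Phi$ is *$n$-sufficient at $\gamma$* if, for every choice of $c_0,\dots,c_n$, every policy is dominated at $\gamma$ by a Markov policy $(\psi_t)$ with all $\psi_t\in\Psi$.

In that case, whenever CP is solvable, it has an optimal policy of this form. Conditions for solvability are given in [15, 16].

**Definition 2.3.** The *least hitting probability* of a state $z$ and the *escape probability* of a pair $(z,a)\in\mathbb K$ are
$$h(\gamma,z):=\inf_\pi P^\pi_\gamma(x_t=z\text{ for some }t\ge0),\qquad e(z,a):=1-h\big(q(\cdot|z,a),z\big).$$
For $n\ge0$, let
$$\kappa_n(z):=\sup\Big\{\sum_{a\in S}e(z,a)\ :\ S\subset A(z),\ |S|\le n+1\Big\}.$$

Note that $0\le e\le1$ and $h(\gamma,z)\ge\gamma(z)$. None of these quantities depends on the costs. The following two theorems are proved in section 3.

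**Theorem 2.4.** *Let $\Gamma$ be admissible, let $n\ge0$, and let $\Psi$ be either $\Phi_m$ or $\mathcal R(w)$. The following are equivalent.*

(a) *$\Psi$ is $n$-sufficient at every $\gamma\in\Gamma$.*

(b) *For every $\gamma\in\Gamma$ and every* CP *with $n$ constraints and $\{0,1\}$-valued costs, the infimum is unchanged when the strategy used at time 0 is required to lie in $\Psi$.*

(c) *For every $\gamma\in\Gamma$ and $z\in X$, we have, if $\Psi=\Phi_m$,*
$$\gamma(z)\,\kappa_n(z)\le m\,h(\gamma,z), \tag{2.1}$$
*and, if $\Psi=\mathcal R(w)$,*
$$\gamma(z)\big[w_j\,\kappa_n(z)+(w_1+\dots+w_{j-1})\,\kappa_0(z)\big]\le h(\gamma,z),\qquad j=1,\dots,m. \tag{2.2}$$

For $m=1$ this is a dichotomy. Either deterministic Markov policies lose nothing in any problem, or there is a problem in which all nonrandomized policies, even history-dependent ones, stay a positive distance from the optimal value.

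For a single initial distribution, the past of the process can itself serve as a lottery. The next result measures this effect. Given a nonrandomized policy $\sigma$, a time $t$, and a state $z$, let $p_1\ge p_2\ge\cdots$ list, with multiplicity, the positive numbers among
$$P^\sigma_\gamma(x_0=y_0,\dots,x_{t-1}=y_{t-1},\ x_t=z),\qquad (y_0,\dots,y_{t-1})\in X^t.$$
The list may be empty, finite, or infinite. Let $\gamma^\sigma_t$ be the distribution of $x_t$.

**Theorem 2.5.** *Suppose that $\gamma$ satisfies Definition 2.1*(b)*. The following are equivalent.*

(a) *For all costs $c_0,\dots,c_n$ and all $t\ge0$, every policy that is nonrandomized before time $t$ is dominated at $\gamma$ by a nonrandomized policy that agrees with it before time $t$.*

(b) *For every nonrandomized $\sigma$, all $t$ and $z$, and every term $p_j$ of the corresponding list,*
$$p_j\,\kappa_n(z)+(p_1+\dots+p_{j-1})\,\kappa_0(z)\le h(\gamma_t^\sigma,z). \tag{2.3}$$

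## 3. Proofs of Theorems 2.4 and 2.5

A *flow from $\gamma$* is a finite measure $\mu$ on $\mathbb K$ such that
$$\hat\mu=\gamma+\mu q. \tag{3.1}$$
Every finite occupation measure $\mu^\pi_\gamma$ is a flow from $\gamma$. We write $c=(c_0,\dots,c_n)$, $V=(V_0,\dots,V_n)$, and $\langle c,\mu\rangle=\int c\,d\mu$. Vector inequalities are coordinatewise. Throughout this section $\Gamma$ is admissible.

**Lemma 3.1.** *Let $\mu=\hat\mu\cdot\varphi$ be a flow from $\gamma$.*

(a) *$\mu^\varphi_\gamma\le\mu$.*

(b) *If $\eta$ is a measure with $\eta\le\mu$ and $\hat\eta=\gamma$, then $\mu-\eta$ is a flow from $\eta q$.*

(c) *If at the state $z$ the measure $\mu$ is concentrated on a countable set $S\subset A(z)$, then*
$$\sum_{a\in S}e(z,a)\,\mu(z,a)\ge h(\gamma,z). \tag{3.2}$$

*Proof.* Let $P$ be the substochastic kernel on $X$ induced by $\varphi$. Iterating $\hat\mu=\gamma+\hat\mu P$ gives $\hat\mu\ge\sum_t\gamma P^t$, which proves (a). For (b), note that $\hat\mu-\hat\eta=\mu q=\eta q+(\mu-\eta)q$.

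By (a), the process stops almost surely under $\varphi$. So if it visits $z$, there is a last visit. By the Markov property, the probability that the last visit occurs at time $t$ and uses action $a$ is at most $e(z,a)P^\varphi_\gamma(x_t=z,a_t=a)$. Summing over $t$ and $a$, and using (a), gives (c). $\square$

We shall use twice the fact that the mean of an integrable random vector in $\mathbb R^d$ is a finite convex combination of its values [22].

**Lemma 3.2.** *Let $\mu$ be a flow from $\gamma\in\Gamma$ with $\langle c,\mu\rangle$ finite. There is a flow $\mu^*$ from $\gamma$ with $\langle c,\mu^*\rangle\le\langle c,\mu\rangle$ that is concentrated on at most $n+1$ actions at each atom of $\gamma$.*

*Proof.* Write $\mu=\hat\mu\cdot\varphi$, and put $v(x):=V(\varphi,\delta_x)$ and $g:=c+qv$. Then $v(x)=\int g(x,a)\varphi(da|x)$. Also $\int v\,d\gamma\le\langle c,\mu\rangle$ by Lemma 3.1(a).

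Let $z$ be an atom of $\gamma$. Then $v(z)$ is finite, so it lies in a polytope in $\mathbb R^{n+1}$ spanned by finitely many vectors $g(z,a)$ with $a\in A(z)$. Move from $v(z)$ in the direction $-(1,\dots,1)$ as far as the polytope allows. The point reached lies in a supporting hyperplane. By Carathéodory's theorem it is a convex combination of at most $n+1$ of these vectors.

Use the corresponding lottery at each of the countably many atoms, and keep $\varphi$ elsewhere. The resulting strategy $\varphi'$ satisfies $\int(c+qv)(x,a)\,\varphi'(da|x)\le v(x)$ for all $x$. Since $v\ge0$, iteration gives $V(\varphi',\delta_x)\le v(x)$. Take $\mu^*:=\mu_\gamma^{\varphi'}$, which is finite because $\gamma\in\Gamma$. $\square$

The next lemma turns (3.2) into room for the first decision.

**Lemma 3.3.** *Let $\gamma(z)>0$, and let $\mu$ be a flow from $\gamma$ that at $z$ is concentrated on a set $S\subset A(z)$ of at most $n+1$ actions.*

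(a) *If (2.1) holds, then there are at most $m$ actions whose masses $\mu(z,a)$ add up to at least $\gamma(z)$.*

(b) *Let $p_1,p_2,\dots$ be a finite or infinite sequence of positive numbers with*
$$p_j\kappa_n(z)+(p_1+\dots+p_{j-1})\kappa_0(z)\le h(\gamma,z)\quad\text{for all }j.$$
*Then each $j$ can be assigned an action in $S$ so that the $p_j$ assigned to any action $a$ add up to at most $\mu(z,a)$.*

*Proof.* Put $u_a:=\mu(z,a)$, and omit $z$ from the notation for $e$ and $\kappa$.

(a) Let $U$ be the sum of the $m$ largest $u_a$, padded with zeros if necessary, and let $s\le U/m$ be the $m$th largest. Then $u_a\le s+(u_a-s)^+$ and $\sum_a(u_a-s)^+=U-ms$. Hence (3.2) gives
$$h(\gamma,z)\le s\kappa_n+U-ms\le U\max\{1,\kappa_n/m\}.$$
On the other hand, $h(\gamma,z)\ge\gamma(z)\max\{1,\kappa_n/m\}$ by (2.1). Thus $U\ge\gamma(z)$.

(b) Assign the indices in order, each to an action that still has room for it. Suppose that this is impossible for the index $j$, and let $L_a$ be the amount already assigned to $a$. Then $u_a<L_a+p_j$ for every $a\in S$. By (3.2), $e(a)>0$ for some $a\in S$. Therefore
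$$h(\gamma,z)\le\sum_{a\in S}e(a)u_a<(p_1+\dots+p_{j-1})\kappa_0+p_j\kappa_n,$$
a contradiction. $\square$

Once the atoms have been given their actions, the rest of the first stage is handled by Lyapunov's convexity theorem, as in [8, 11].

**Lemma 3.4.** *Let $\mu$ be a flow from $\gamma\in\Gamma$ with $\langle c,\mu\rangle$ finite, and let $\eta_0\le\mu$ be a measure. Let $\lambda$ be a finite nonatomic measure on a Borel space $\Omega$, and let $\xi:\Omega\to X$ be a Borel map with $\hat\eta_0+\lambda\xi^{-1}=\gamma$. Then there is a Borel map $d:\Omega\to A$, with $(\xi,d)\in\mathbb K$, such that $\eta:=\eta_0+\lambda(\xi,d)^{-1}$ and some flow $\mu'$ from $\eta q$ satisfy*
$$\langle c,\eta\rangle+\langle c,\mu'\rangle\le\langle c,\mu\rangle. \tag{3.3}$$

*Proof.* Write $\mu-\eta_0=(\hat\mu-\hat\eta_0)\cdot\psi$ and put $\eta_1:=(\gamma-\hat\eta_0)\cdot\psi$. Since $\gamma\le\hat\mu$, we have $\eta_0+\eta_1\le\mu$. By Lemma 3.1(b), $\mu-\eta_0-\eta_1$ is a flow from $(\eta_0+\eta_1)q$. Let $\varphi$ be its strategy, and put $v(x):=V(\varphi,\delta_x)$ and $g:=c+qv$. Lemma 3.1(a) gives
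$$\langle g,\eta_0+\eta_1\rangle\le\langle c,\mu\rangle.$$

Choose a Borel map $D:X\times[0,1]\to A$ such that $D(x,\cdot)$ carries Lebesgue measure to $\psi(\cdot|x)$ [18, Lemma 3.22]. Replacing it by an element of $\mathbb F$ where necessary, we may assume that $D(x,u)\in A(x)$ everywhere. Let $G_u:=g(\xi,D(\xi,u))$, a function on $\Omega$. Then
$$\langle g,\eta_1\rangle=\int_0^1\!\!\int G_u\,d\lambda\,du=\sum_k\beta_k\int G_{u_k}\,d\lambda$$
for some finite convex combination with each $G_{u_k}$ integrable.

By Lyapunov's theorem, there is a Borel partition $\{B_k\}$ of $\Omega$ with $\int_{B_k}G_{u_k}\,d\lambda=\beta_k\int G_{u_k}\,d\lambda$ for every $k$. Put $d:=D(\xi,u_k)$ on $B_k$. Then $\langle g,\eta\rangle=\langle g,\eta_0+\eta_1\rangle$.

Since $\hat\eta=\gamma$, we have $\eta q\in\Gamma$, so $\mu':=\mu^\varphi_{\eta q}$ is a flow. The left side of (3.3) equals $\langle g,\eta\rangle$, and (3.3) follows. $\square$

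The last lemma shows that (3.2) cannot be improved.

**Lemma 3.5.** *Let $a_0,\dots,a_k\in A(z)$ be distinct, and let $u_0,\dots,u_k>0$ satisfy $\sum_ie(z,a_i)u_i>h(\gamma,z)$. There are $\beta<1$ and a policy $\pi^*$, using only these actions at $z$, such that $\mu^{\pi^*}_\gamma(z,a_i)=\beta u_i$ for all $i$.*

*Proof.* Choose a policy that hits $z$ from $\gamma$ with probability $H$. For each $i$, choose a continuation after $(z,a_i)$ that never returns to $z$ with probability $\varepsilon_i$. By the definitions of $h$ and $e$, this can be done so that $\beta:=H/\sum_i\varepsilon_iu_i<1$.

Let $\pi^*$ follow the first policy until it reaches $z$. At each visit to $z$ it draws $a_i$ with probability $u_i/\sum_lu_l$, and follows the $i$th continuation until the next visit. Each visit is then the last with probability $\sum_i\varepsilon_iu_i/\sum_lu_l$. So the expected number of visits is $\beta\sum_lu_l$, and the claim follows. $\square$

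**Proof of Theorem 2.4.** Clearly (a) implies (b).

*(c) implies (a).* Fix $\gamma_0\in\Gamma$, costs $c$, and a policy $\pi$. Any $c_i$ with $V_i(\pi,\gamma_0)=\infty$ may be replaced by 0. So we may assume that the flow $\mu_0:=\mu^\pi_{\gamma_0}$ has finite cost.

Suppose that $\mu_t$ is a flow of finite cost from $\gamma_t\in\Gamma$, and let $\mu^*$ be given by Lemma 3.2. At each atom $z$ of $\gamma_t$ we choose a lottery $\psi_t(\cdot|z)$ such that
$$\gamma_t(z)\psi_t(a|z)\le\mu^*(z,a)\quad\text{for all }a.$$
If $\Psi=\Phi_m$, Lemma 3.3(a) provides one with at most $m$ actions. If $\Psi=\mathcal R(w)$, Lemma 3.3(b) with $p_j=\gamma_t(z)w_j$ provides one of the form $\sum_jw_j\delta_{f_j(z)}$.

Let $\eta_0\le\mu^*$ be the measure with masses $\gamma_t(z)\psi_t(a|z)$. Apply Lemma 3.4 to $\mu^*$ and $\eta_0$, with $\Omega=X$, $\xi$ the identity, and $\lambda$ the nonatomic part of $\gamma_t$. Put $\psi_t(\cdot|x):=\delta_{d(x)}$ off the atoms. Then $\psi_t\in\Psi$, and there is a flow $\mu_{t+1}$ from $\gamma_{t+1}:=(\gamma_t\cdot\psi_t)q\in\Gamma$ with
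$$\langle c,\gamma_t\cdot\psi_t\rangle+\langle c,\mu_{t+1}\rangle\le\langle c,\mu_t\rangle. \tag{3.4}$$
Summing (3.4) and using $c\ge0$ gives $\sum_t\langle c,\gamma_t\cdot\psi_t\rangle\le\langle c,\mu_0\rangle$. Thus the Markov policy $(\psi_t)$ dominates $\pi$.

*(b) implies (c).* Suppose that (c) fails for some $\gamma$ and $z$. We choose distinct actions $a_0,\dots,a_k$ with $k\le n$, and numbers $u_i$, that satisfy the hypothesis of Lemma 3.5.

If (2.1) fails, take $u_i:=\gamma(z)/m$ for all $i$, and actions that nearly attain $\kappa_n(z)$. If (2.2) fails for the index $j$, take
$$u_0:=\gamma(z)(w_1+\dots+w_j),\qquad u_i:=\gamma(z)w_j\quad(i\ge1).$$
In this case choose actions that nearly attain $\kappa_n(z)$, with $e(z,a_0)$ close to $\kappa_0(z)$. Both requirements can be met, because replacing an action by one with larger $e$ increases the sum.

Let $\pi^*$ and $\beta$ be as in Lemma 3.5. For $1\le i\le k$, let $c_i$ be the indicator of $(z,a_i)$ and let $b_i:=\beta u_i$. For $i>k$, let $c_i:=0$ and $b_i:=0$. Let $c_0$ be the indicator of $\{z\}\times(A(z)\setminus\{a_1,\dots,a_k\})$. Then $\pi^*$ is feasible and $V_0(\pi^*,\gamma)=\beta u_0$.

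Now let a feasible policy use $\psi\in\Psi$ at time 0. Feasibility forces $\gamma(z)\psi(a_i|z)<u_i$ for $1\le i\le k$. If $\Psi=\Phi_m$, some action has probability at least $1/m$ at $z$, and it is none of $a_1,\dots,a_k$. If $\psi=\sum_lw_l\delta_{f_l}$, then none of $f_1(z),\dots,f_j(z)$ is among $a_1,\dots,a_k$, because $w_l\ge w_j$ for $l\le j$. In both cases $V_0\ge u_0>\beta u_0$, so (b) fails. $\square$

**Proof of Theorem 2.5.** Let $\Gamma$ be the orbit of $\gamma$.

Assume (b), and let $\pi$ be nonrandomized before time $t$. As above, we may assume that its costs are finite. The part of its occupation measure accrued from time $t$ on is a flow from the distribution $\gamma_t\in\Gamma$ of $x_t$. Apply Lemma 3.2 to this flow. By (2.3) and Lemma 3.3(b), we can assign an action to every history $(x_0,\dots,x_t)$ of positive probability, in such a way that the resulting state-action measure $\eta_0$ satisfies $\eta_0\le\mu^*$.

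Apply Lemma 3.4 with $\Omega=X^{t+1}$, $\xi$ the last coordinate, and $\lambda$ the nonatomic part of the law of the history. This completes a nonrandomized rule for time $t$ and leaves a flow satisfying (3.3). Repeating the step at times $t+1,t+2,\dots$ and summing gives (a).

Conversely, suppose that (2.3) fails for $\sigma,t,z,j$. Choose actions and costs as in the case $\mathcal R(w)$ above, with $u_0:=p_1+\dots+p_j$ and $u_i:=p_j$ for $i\ge1$. Let $\pi$ follow $\sigma$ before time $t$, and then the policy of Lemma 3.5 for $\gamma^\sigma_t$. Its costs from time $t$ on are $\beta u_i$, for $i\le k$.

A nonrandomized policy that agrees with $\sigma$ before time $t$ and dominates $\pi$ cannot use $a_1,\dots,a_k$ after any of the first $j$ histories in the list. Its $c_0$-cost at time $t$ is then at least $u_0>\beta u_0$, a contradiction. $\square$

## 4. Discounted models

From now on $q=\alpha Q$. Then $e(z,a)$ is the quantity defined in section 1, and $e(z,a)\ge1-\alpha$. Call $z$ a *decision state* if $A(z)$ has more than one element. At all other states (2.1) and (2.2) hold automatically.

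**Corollary 4.1.** (a) *The least $m$ such that $\Phi_m$ is $n$-sufficient at every initial distribution is $\lceil\sup_z\kappa_n(z)\rceil$.*

(b) *Suppose that the mean return time to each decision state, under $Q$, is at most $T$ for every policy. If $(n+1)T(1-\alpha)\le1$, then $\mathbb F$ is $n$-sufficient at every initial distribution.*

(c) *For equal weights $w_j=1/m$, the set $\mathcal R(w)$ is $n$-sufficient at every initial distribution if and only if $\kappa_n(z)+(m-1)\kappa_0(z)\le m$ for all $z$.*

*Proof.* Apply Theorem 2.4 to the family of all finite measures. We have $h(\gamma,z)\ge\gamma(z)$, with equality for $\gamma=\delta_z$. This gives (a) and (c). Part (b) follows from $1-\alpha^\tau\le(1-\alpha)\tau$. $\square$

The return-time hypothesis in (b) holds in any finite model in which every $f\in\mathbb F$ induces an irreducible chain. For the one-state model, (a) gives $m=\lceil(n+1)(1-\alpha)\rceil$, which extends (1.1). Time dependence is essential here: in that model the only stationary policy dominating the uniform lottery is the lottery itself.

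Return times typically grow with the size of the state space. A smaller family $\Gamma$ can remove this dependence.

**Corollary 4.2.** *Let $\gamma$ be a probability measure. Suppose that for some $r:X\to[0,\infty)$ and $\delta\in(0,1]$,*
$$\gamma(z)\le r(z)\quad\text{and}\quad\delta\,r(z)\le Q(\{z\}|x,a)\le r(z)\qquad\text{for all }z\in X,\ (x,a)\in\mathbb K.$$
*Then $\Phi_m$ is $n$-sufficient at $\gamma$ if*
$$m\Big(1+\frac{\alpha\delta}{1-\alpha}\Big)\ge n+1. \tag{4.1}$$
*In particular, $\mathbb F$ is $n$-sufficient if $\alpha\ge n/(n+\delta)$. If (4.1) fails, the conclusion fails for some two-state model satisfying the hypotheses.*

*Proof.* The finite measures $\gamma'$ with $\gamma'(z)\le r(z)\gamma'(X)$ for all $z$ form an admissible family. For such a measure and any policy,
$$\hat\mu^\pi_{\gamma'}(z)\ge\gamma'(z)+\sum_{t\ge1}\alpha^t\delta\,r(z)\gamma'(X)\ge\frac{n+1}{m}\,\gamma'(z).$$
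If (2.1) failed, Lemma 3.5 with $u_i=\gamma'(z)/m$ would give a policy violating this bound. So Theorem 2.4 applies.

For sharpness, let $X=\{z,y\}$, let $\gamma$ be uniform, and let $Q(\{z\}|\cdot)\equiv\delta/2$. Take $r(z)=1/2$ and $r(y)=1-\delta/2$. Give $z$ the actions $a_0,\dots,a_n$, and let $c_i$ be the indicator of $(z,a_i)$. If (4.1) fails, the uniform lottery makes every cost smaller than $\gamma(z)/m$. Any strategy in $\Phi_m$ incurs at least this much of some cost at time 0. $\square$

For small discount factors there is a complete answer for a single initial distribution. It is a converse to the nonatomic theorem of [11].

**Theorem 4.3.** *Let $\alpha<1/2$ and $n\ge1$, and let $\gamma$ be a probability measure. Then $\mathbb F$ is $n$-sufficient at $\gamma$ if and only if $P^\pi_\gamma(x_t=z)=0$ for every policy $\pi$, every $t$, and every decision state $z$.*

*Proof.* The "if" part is Theorem 2.4 for the orbit of $\gamma$. For the converse, suppose that some policy reaches a decision state $z$ with positive probability. In a discounted model all flows from $\gamma$ have the same total mass, so equality holds in Lemma 3.1(a). Hence some stationary policy $\varphi$ also reaches $z$.

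Put $B_0:=\{z\}$ and
$$B_{k+1}:=B_k\cup\Big\{x:\int Q(B_k|x,a)\,\varphi(da|x)>0\Big\}.$$
Then $\gamma(B_k)>0$ for some $k$. A Borel set whose sections all have positive measure under a stochastic kernel contains the graph of a Borel function [4]. So there is $f\in\mathbb F$ with $Q(B_k|x,f(x))>0$ on $B_{k+1}\setminus B_k$, for every $k$. Let
$$g(x):=P^f_x(x_t=z\text{ for some }t\ge0),\qquad H:=\int g\,d\gamma>0.$$

Fix distinct $a_0,a_1\in A(z)$, and put $\varepsilon_i:=1-qg(z,a_i)\ge1-\alpha>1/2$. Let $D$ consist of all feasible pairs except $(z,a_0)$, $(z,a_1)$, and the pairs $(x,f(x))$ with $x\ne z$. Define
$$c_0:=\mathbf 1_{\{(z,a_0)\}}+2\cdot\mathbf 1_D,\qquad c_1:=\mathbf 1_{\{(z,a_1)\}},$$
and let the other costs vanish. Then $g-qg\le\varepsilon_0c_0+\varepsilon_1c_1$, with equality exactly off $D$. By (3.1), every policy satisfies
$$\varepsilon_0V_0+\varepsilon_1V_1\ge H, \tag{4.2}$$
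with equality if and only if it almost surely avoids $D$.

Consider the policies that use $f$ off $z$ and a fixed lottery on $\{a_0,a_1\}$ at $z$. They give equality in (4.2), and their values of $V_1$ fill the interval $[0,H/\varepsilon_1]$. A policy dominating one of them must avoid $D$ and have the same $V_1$.

The law of a deterministic Markov policy that avoids $D$ is determined by a sequence in $\{a_0,a_1\}^{\mathbb N}$. The first $T$ terms determine $V_1$ to within $\alpha^T/(1-\alpha)$. The values of $V_1$ for such policies therefore form a set of outer measure at most $(2\alpha)^T/(1-\alpha)$, for every $T$. This set is null, so it cannot contain the interval. $\square$

The one-state model with $n=1$ shows that the theorem fails for every $\alpha\ge1/2$.

## 5. Computing deterministic policies

Let $\mathbb K$ be countable, and let $\mu$ be an occupation measure from $\gamma$. Starting from $\mu_0:=\mu$ and $\gamma_0:=\gamma$, define
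$$f_t(x)\in\arg\max_{a\in A(x)}\mu_t(x,a),\qquad\mu_{t+1}:=\mu_t-\gamma_t\cdot f_t,\qquad\gamma_{t+1}:=(\gamma_t\cdot f_t)q. \tag{5.1}$$
Say that (5.1) *succeeds* if every $\mu_t$ is nonnegative. In that case $\mu_t$ is a flow from $\gamma_t$, of total mass $\alpha^t\gamma(X)/(1-\alpha)\to0$. So $\mu$ is exactly the occupation measure of the deterministic Markov policy $(f_t)$.

If $\mathbb K$ is finite, CP is the linear program of minimizing $\langle c_0,\mu\rangle$ over flows from $\gamma$ with $\langle c_i,\mu\rangle\le b_i$. We recall the standard count for its extreme points.

**Remark 5.1.** Let $\mu$ be an extreme feasible point. Let $r$ be the number of pairs it charges minus the number of states it charges. Then at least $r$ cost constraints are active, and in particular $r\le n$. Indeed, the signed measures $\zeta$ on the support of $\mu$ with $\hat\zeta=\zeta q$ form a space of dimension at least $r$, because the equations at uncharged states are vacuous. With fewer than $r$ active constraints, some nonzero $\zeta$ would annihilate all of them. Then $\mu\pm\varepsilon\zeta$ would be feasible for small $\varepsilon$.

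**Theorem 5.2.** *Let the model be discounted, $\mathbb K$ countable, and $\Gamma$ admissible.*

(a) *Every occupation measure from every $\gamma\in\Gamma$ belongs to a deterministic Markov policy if and only if*
$$\gamma(z)\sum_{a\in A(z)}e(z,a)\le h(\gamma,z)\qquad\text{whenever }\gamma\in\Gamma\text{ and }\gamma(z)>0. \tag{5.2}$$
*In that case (5.1) always succeeds.*

(b) *Let $\mathbb K$ be finite, and suppose that (2.1) holds on $\Gamma$ with $m=1$. If $\mu$ is an extreme optimal solution of the linear program for $\gamma\in\Gamma$, then (5.1) succeeds. The resulting optimal policy can be taken independent of time outside a set of at most $n$ states.*

*Proof.* Suppose that $\mu_t\ge0$ and $\gamma_t(z)>0$. Let $S$ be the set of actions charged by $\mu$ at $z$. Since $\mu_t\le\mu$, inequality (3.2) gives
$$0<h(\gamma_t,z)\le\max_a\mu_t(z,a)\sum_{a\in S}e(z,a).$$
The last sum is at most $h(\gamma_t,z)/\gamma_t(z)$. In (a) this follows from (5.2). In (b) it follows from (2.1), because $|S|\le n+1$ by Remark 5.1. Hence $\max_a\mu_t(z,a)\ge\gamma_t(z)$, and $\mu_{t+1}\ge0$.

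The last assertion in (b) also follows from Remark 5.1. Finally, if (5.2) fails, then (2.1) fails for $m=1$ and some $n$. Theorem 2.4 then yields an occupation measure that belongs to no deterministic Markov policy. $\square$

Under (5.2), randomization can thus be removed from any problem whose objective and constraints are functions of the occupation measure, linear or not.

In a finite model, $x\mapsto h(\delta_x,z)$ is the value function of an unconstrained discounted problem. So $|X|$ linear programs give all escape probabilities and decide the conditions in Corollary 4.1(a) and (c). Each step of (5.1) takes $O(|\mathbb K|+|X|^2)$ arithmetic operations.

## 6. Finite unichain models

Let $X$ and $A$ be finite. Suppose that $Q$ is *unichain*, meaning that the stochastic matrix $P_f$ induced by each $f\in\mathbb F$ has a single recurrent class. Since states may be transient, (2.1) can fail for every $\alpha$. We show that for $\alpha$ near 1 this affects only a thin set of problems. In this section $\gamma$ is a probability measure.

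**Theorem 6.1.** *There is a constant $C$, depending only on $Q$, with the following property. For any $\alpha\in(0,1)$, any $\gamma$, and any $\varphi\in\Phi$, if $\hat\mu^\varphi_\gamma(z)\ge C$ at every state where $\varphi$ randomizes, then (5.1) succeeds for $\mu^\varphi_\gamma$.*

*Proof.* Put $N:=|X|$ and $k:=|A|$. Each $P_\varphi$ has a single recurrent class. Otherwise a deterministic selection from the support of $\varphi$ would have two. Let $\nu_\varphi$ be its invariant distribution.

We use the Markov chain tree theorem [3], which passes from irreducible to unichain matrices by continuity. It states that $\nu_\varphi(z)=D_z(\varphi)/\sum_yD_y(\varphi)$, where $D_z$ is the sum, over spanning trees directed toward $z$, of the product of the $N-1$ transition probabilities along the tree. The denominator is continuous and positive on the compact set $\Phi$. Hence there is $\rho>0$ such that
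$$\varphi'\ge\varphi/(2k)\quad\Longrightarrow\quad\nu_{\varphi'}\ge\rho\,\nu_\varphi. \tag{6.1}$$

The matrices $I-P_\varphi+\mathbf 1\nu_\varphi$ are invertible and continuous in $\varphi$. For a probability vector $\xi$ we have $(\xi-\nu_\varphi)(I-P_\varphi+\mathbf 1\nu_\varphi)=\xi-\xi P_\varphi$. So there is a constant $L$ with
$$\|\xi-\nu_\varphi\|_1\le L\,\|\xi-\xi P_\varphi\|_1. \tag{6.2}$$
For $\xi=(1-\alpha)\hat\mu^\varphi_\gamma$, equation (3.1) reads $\xi-\xi P_\varphi=(1-\alpha)(\gamma-\xi P_\varphi)$. Therefore
$$\Big|\hat\mu^\varphi_\gamma(z)-\frac{\nu_\varphi(z)}{1-\alpha}\Big|\le2L. \tag{6.3}$$

Set $C:=2L+(2k+2L)/\rho$, and let $\varphi$ satisfy the hypothesis. By (6.1) and two applications of (6.3), at every state $z$ where $\varphi$ randomizes,
$$\hat\mu^{\varphi'}_{\delta_z}(z)\ge\rho(C-2L)-2L=2k\qquad\text{for all }\varphi'\ge\varphi/(2k). \tag{6.4}$$

We show by induction that $\mu_t\ge0$ and
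$$\mu_t(x,a)\ge\hat\mu_t(x)\,\varphi(a|x)/(2k)\qquad\text{for all }(x,a). \tag{6.5}$$
This is clear for $t=0$. If it holds at time $t$, then $\mu_t=\hat\mu_t\cdot\varphi_t$ with $\varphi_t\ge\varphi/(2k)$, where we take $\varphi_t=\varphi$ at uncharged states.

Let $\varphi$ randomize at $z$. Lemma 3.1(a) and (6.4) give $\hat\mu_t(z)\ge2k\gamma_t(z)$. The selected action therefore retains mass at least
$$\hat\mu_t(z)/k-\gamma_t(z)\ge\hat\mu_t(z)/(2k).$$
The other actions keep their mass, and $\hat\mu_{t+1}(z)\le\hat\mu_t(z)$. So (6.5) persists at $z$. At any other state $x$, the measure $\mu_t$ is concentrated on the one action used by $\varphi$, and its mass there is $\hat\mu_t(x)\ge\gamma_t(x)$. This completes the induction. $\square$

To compare discount factors, we write the constraints in the normalized form $(1-\alpha)V_i\le b_i$ used in [15].

**Theorem 6.2.** *Fix a finite unichain model and costs $c_1,\dots,c_n$, with $n\ge1$. There are a finite union $\mathcal H$ of proper affine subspaces of $\mathbb R^n$ and a constant $C'$ with the following property. For all $\alpha$, $\gamma$, $c_0$, and all feasible $b=(b_1,\dots,b_n)$ with*
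$$\operatorname{dist}_\infty(b,\mathcal H)>C'(1-\alpha),$$
*the normalized problem has an optimal deterministic Markov policy. It is obtained by applying (5.1) to any extreme optimal solution of the linear program.*

*Proof.* Let $S\subset\mathbb K$ contain the graph of some $f\in\mathbb F$. Let $E(S)$ be the affine space of signed measures $\eta$ on $S$ with total mass 1 and $\hat\eta=\eta Q$. Its dimension is at most $|S|-N$. Indeed, if two of its elements agree off the graph of $f$, their difference is $P_f$-invariant with total mass zero, so it vanishes.

For $I\subset\{1,\dots,n\}$ with $|I|>|S|-N$, the set
$$\{b\in\mathbb R^n:\ \text{for some }\eta\in E(S),\ \ b_i=\langle c_i,\eta\rangle\text{ for all }i\in I\}$$
is therefore a proper affine subspace. Let $\mathcal H$ be the union of these sets over all such $S$ and $I$.

Let $\mu=\hat\mu\cdot\varphi$ be an extreme optimal solution, with $\varphi$ deterministic at uncharged states. Let $r$ be as in Remark 5.1, and let $I$ be a set of $r$ active constraints. Suppose that (5.1) does not succeed. By Theorem 6.1, $\varphi$ randomizes at a state $z$ with $\hat\mu(z)<C$.

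Replace the lottery at $z$ by one of its actions, and call the new strategy $\varphi'$. Its support $S$ satisfies $|S|-N<r=|I|$. With $\xi:=(1-\alpha)\hat\mu$,
$$\|\xi\cdot\varphi-\xi\cdot\varphi'\|_1\le2C(1-\alpha),\qquad\|\xi-\xi P_{\varphi'}\|_1\le2(1+C)(1-\alpha).$$
By (6.2), $\xi\cdot\varphi$ is within $(2C+2L(1+C))(1-\alpha)$ of $\nu_{\varphi'}\cdot\varphi'\in E(S)$. Since $b_i=\langle c_i,\xi\cdot\varphi\rangle$ for $i\in I$, we get $\operatorname{dist}_\infty(b,\mathcal H)\le C'(1-\alpha)$ with
$$C':=\big(2C+2L(1+C)\big)\max_{1\le i\le n}\|c_i\|_\infty.\qquad\square$$

**Remark 6.3.** (a) The order $1-\alpha$ is best possible. Let the initial state have two actions, with costs $(c_0,c_1)=(1,0)$ and $(0,1)$, both leading to a cost-free absorbing state. Randomization is then necessary for $0<b_1<1-\alpha$.

(b) The unichain hypothesis cannot be replaced by communication. Take two states, let the action choose the next state, and start in state 1. Let $c_1$ be the indicator of state 1. Let $c_0$ be the indicator of state 2, plus a unit charge for moving from 2 to 1. For $1-\alpha<b_1<1$ the normalized optimal value is $1-b_1$. A deterministic policy attains it only if it leaves state 1 for good after $T$ periods, with $b_1=1-\alpha^T$. So randomization is necessary for all but countably many such $b_1$.

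## 7. Concluding remarks and open problems

On an admissible family of initial distributions, the number of actions that must be mixed is decided one state at a time, by quantities that come from unconstrained problems. Three questions remain.

First, for a single $\gamma$, inequality (2.1) at $\gamma$ is necessary for $n$-sufficiency, and its validity along the whole orbit is sufficient. The orbit condition is not necessary in general. Let a process on $\{0,1,2,\dots\}$ move down by one at each step and stop after state 0, which is the only decision state and has two actions. Take $\gamma=(\frac14,\frac12,\frac18,\frac1{16},\dots)$. Binary expansions show that deterministic Markov policies realize every occupation measure. Yet (2.1), with $m=n=1$, fails at time 1. Theorem 4.3 settles the single-distribution question for deterministic Markov policies when $\alpha<1/2$, but we have no exact criterion for larger $\alpha$.

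Second, the lotteries of [15] have weights that do not depend on the state but may be chosen freely. This class lies between $\mathcal R(w)$ and $\Phi_m$. Thus (2.2) for some $w$ is sufficient for it, and (2.1) is necessary. Its exact criterion is open.

Third, Lemma 3.1 uses the finiteness of occupation measures. We have not treated total costs without absorption.
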